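# The Exact Gap Between Model-Based Control and Unbiased Policy Search on the Linear Quadratic Regulator

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tu and Recht showed that REINFORCE, with one step size and three baselines, needs more samples than nominal control on a special family of Linear Quadratic Regulator (LQR) instances. We extend this separation to general dynamics and to every algorithm whose output has no first-order model bias. This class includes policy gradient with arbitrary baselines, preconditioning and averaging, and its members may choose their inputs adaptively with unlimited energy. We determine the smallest asymptotic risk in the class exactly. With $n$ states, $d$ inputs, horizon $T$ and $N$ rollouts, it is $\Theta(Tn^2d/N)$ on every well-conditioned instance, against $O(nd/N)$ for nominal control. If bias must be avoided only for model errors with memory $m$, the optimal risk is $\Theta(mn^2d/N)$. Averaged REINFORCE with a value baseline comes within a factor $1+O(d/n+1/(Td))$ of the optimum. We also prove a minimax lower bound of order $\min\{1,Tn^2d/N\}$ under slight changes of the noise variance, valid for all $N$ and all algorithms.

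## 1 Introduction

The usual argument for model-free reinforcement learning is that it does not inherit the errors of a model. The usual argument against it is that it needs more data. This paper computes how much data the first property costs on the Linear Quadratic Regulator (LQR).

Tu and Recht [1] gave the first separation for continuous control. Their main result on policy optimization [1, Theorem 2.5] concerns systems whose state can be cancelled in one step at no input cost. It treats the last iterate of REINFORCE with a particular step size. On their example family, the risk after $N$ rollouts is at least of order $T^2n^3d/N$, $Tn^2d/N$ or $nd^2/N$, for the simple, value and oracle advantage baselines respectively. Nominal control has risk $O(nd/N)$. These bounds leave open whether better variance reduction, averaging or exploration could close the gap. Tu and Recht list general instances, averaging and estimated baselines as future work.

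We show that the intrinsic gap is $Tn$. Policy gradient follows the best linear policy when the system departs slightly from the model. We find the exact optimal risk among all algorithms with this property, for general dynamics and costs with the Riccati terminal cost. The optimum is given by an explicit backward recursion, and averaged REINFORCE with a value baseline nearly attains it.

## 2 Main Results

Consider the system
$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad x_0=0,\qquad w_t\overset{\text{i.i.d.}}{\sim}\mathcal N(0,\sigma_w^2I_n),$$
with $u_t\in\mathbb R^d$, $d\le n$, and cost matrices $Q,R\succeq0$. We call it an *instance* if the Riccati equation
$$P=Q+A^\top PA-A^\top PBW^{-1}B^\top PA,\qquad W:=R+B^\top PB,$$
has a solution with $P\succ0$, $W\succ0$ and $L:=A+BK_\star$ stable, where $K_\star:=-W^{-1}B^\top PA$. A rollout has length $T\ge2$ and cost
$$\mathsf C=\sum_{t=0}^{T-1}(x_t^\top Qx_t+u_t^\top Ru_t)+x_T^\top Px_T .$$
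The terminal cost makes the static gain $K_\star$ optimal for every $T$. The instances of [1] are the case $P=Q=I$, $R=0$, $L=0$.

Let $J(K)$ be the expected cost of $u_t=Kx_t$, and let $J_\star=J(K_\star)$. Fix $\sigma_u>0$. The policy $\pi_K$ plays $u_t=Kx_t+\eta_t$ with $\eta_t\sim\mathcal N(0,\sigma_u^2I_d)$. Its expected cost $\tilde J(K)$ is the objective of policy gradient, and is also minimized at $K_\star$. We write $\mathbb E_\star$ for expectation under $\pi_{K_\star}$.

An *algorithm* runs $N$ rollouts, choosing each input by any randomized rule based on everything observed so far. It returns $\widehat K_N$ in a fixed compact convex set $\mathcal K$ whose interior contains $K_\star$. As in [1], its risk is $\mathbb E[J(\widehat K_N)-J_\star]$.

To state orders of magnitude, fix $\kappa$ such that

- $\sigma_w$, $\sigma_u$ and the eigenvalues of $P$ and $W$ lie in $[1/\kappa,\kappa]$;
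- $\|B\|$, $\|K_\star\|$ and $\sum_{k\ge0}\|L^k\|$ are at most $\kappa$.

Every instance has such a $\kappa$, independent of $T$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide constants depending only on $\kappa$.

### 2.1 Algorithms

**Model-based algorithm.** Nominal control plays $\pi_0$, fits $(A,B)$ by least squares, and returns the Riccati gain of the fit, projected onto $\mathcal K$. If the fit is not an instance, it returns a fixed point of $\mathcal K$. Its rate is essentially known [1–3]; we record it for our setting.

**Proposition 2.1.** *Nominal control satisfies $\lim_{N\to\infty}N\,\mathbb E[J(\widehat K_N)-J_\star]\lesssim nd$.*

**Model-free algorithms.** A separation needs a property that excludes nominal control. We use the absence of model bias.

Let $h_t=(x_s,u_s)_{s\le t}$ be the history of the current rollout. A *perturbation of memory $m$* consists of bounded measurable functions $f_t$ and $F_t$ of $(x_s,u_s)_{t-m<s\le t}$, with values in $\mathbb R^n$ and in the symmetric matrices. For small $\varepsilon$ it defines the system
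$$x_{t+1}\mid h_t\sim\mathcal N\big(\mu_t+\varepsilon f_t,\ \sigma_w^2I+\varepsilon F_t\big),\qquad \mu_t:=Ax_t+Bu_t,\tag{2.1}$$
with the same cost $\mathsf C$. Memory $1$ gives a Markov system, and memory $T$ allows dependence on the whole history. Let $\tilde J_\varepsilon(K)$ be the cost of $\pi_K$ in (2.1). Its minimizer $K_\varepsilon$ over $\mathcal K$ is unique and smooth for small $\varepsilon$ (Lemma A.2).

**Definition 2.2.** An algorithm is *$m$-unbiased* at an instance if, for every perturbation of memory $m$,
$$\lim_{N\to\infty}\ \frac{d}{d\varepsilon}\Big|_{\varepsilon=0}\big(\mathbb E_\varepsilon[\widehat K_N]-K_\varepsilon\big)=0 .$$

The definition does not restrict what the algorithm stores or computes. It may fit a model, and it may even be given $(A,B)$. In particular, the definition covers the following template.

> **Algorithm 1 (policy gradient).** Start at $K_1\in\mathcal K$. After rollout $i$, set
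> $$K_{i+1}=\mathsf{Proj}_{\mathcal K}(K_i-\alpha_iM_ig_i).$$
> Return $\widehat K_N=\sum_{i\le N}\omega_{N,i}K_i$. The ingredients are as follows.
>
> 1. Given the earlier rollouts, $g_i$ has mean $\nabla\tilde J_\varepsilon(K_i)$ in every system (2.1). At $\varepsilon=0$, each of its conditional moments is bounded uniformly in $i$.
> 2. The steps $\alpha_i>0$ are deterministic, $\sum_i\alpha_i=\infty$, and $\alpha_i=O(i^{-a})$ for some $a>0$.
> 3. The preconditioners $M_i$ are uniformly bounded linear maps determined by the earlier rollouts.
> 4. The $\omega_{N,i}$ are deterministic convex weights with $\omega_{N,i}\to0$ for each fixed $i$.

Condition 1 holds for REINFORCE with any baseline of bounded moments, whether learned or supplied by an oracle. It also allows importance sampling and exactly centered action-dependent control variates.

**Theorem 2.3.** *Suppose that on the unperturbed instance $\mathbb E\|K_i-K_\star\|_F^2+\mathbb E\|M_i-M\|^2=O(i^{-\gamma})$ for some $\gamma>1/2$ and some symmetric $M\succ0$. Then Algorithm 1 is $T$-unbiased.*

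For the last iterate with a constant preconditioner, the hypothesis holds whenever the risk is $O(1/N)$. It holds for the algorithm of [1] with the simple or the value baseline.

### 2.2 Asymptotic Risk

Let $\Sigma_t=\mathbb E_\star[x_tx_t^\top]$, and let $\Gamma_t$ be the same covariance without exploration noise. Put $\Sigma=\sum_{t<T}\Sigma_t$ and $\Gamma=\sum_{t<T}\Gamma_t$. On $\mathbb R^{d\times n}$ we use the inner product $\langle X,X'\rangle_\Gamma=\operatorname{tr}(X^\top WX'\Gamma)$. Define the following functions of $h_t$:
$$S_t=\frac1{\sigma_u^2}\sum_{s\le t}(u_s-K_\star x_s)x_s^\top,\qquad \psi_t=-\tfrac12W^{-1}S_t\Sigma^{-1},$$
$$v_t=4\sigma_w^2\|P\mu_t\|^2+2\sigma_w^4\|P\|_F^2,\qquad a_t=\|\psi_t\|_\Gamma^2\,v_t .$$
Starting from $U_T=0$, set
$$Y_t=\sqrt{a_t+\mathbb E_\star[U_{t+1}^2\mid h_t]},\qquad U_t=\mathbb E_\star[Y_t\mid h_{t-1},x_t],\qquad \mathcal V:=U_0^2 .\tag{2.2}$$
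The two expectations are Gaussian integrals over $x_{t+1}$ and $u_t$, so they are defined for every history.

Finally, let $\psi_t^m=\mathbb E_\star[\psi_t\mid(x_s,u_s)_{t-m<s\le t}]$ and $a^m_t=\|\psi^m_t\|_\Gamma^2v_t$, and put
$$\mathcal R_m=\sum_{t<T}\mathbb E_\star[a_t^m],\qquad \mathcal L_m=\sum_{t<T}\Big(\mathbb E_\star\sqrt{a_t^m}\Big)^2 .$$

The following is our main result. All risks in it are evaluated on the unperturbed LQR instance.

**Theorem 2.4.** *Fix any instance and any $T\ge2$.*

*(a) Every $T$-unbiased algorithm satisfies*
$$\liminf_{N\to\infty}N\,\mathbb E[J(\widehat K_N)-J_\star]\ge\mathcal V .$$
*There is a $T$-unbiased algorithm, not given $(A,B)$, for which the limit equals $\mathcal V$.*

*(b) Let $1\le m\le T$. For every $m$-unbiased algorithm the limit inferior is at least $\mathcal L_m\ge3^{-6}\mathcal R_m$. There is an $m$-unbiased algorithm, not given $(A,B)$, for which the limit equals $\mathcal R_m$.*

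*(c) We have*
$$\mathcal V\asymp Tn^2d,\qquad \mathcal R_m\asymp mn^2d,\qquad 0\le1-\frac{\mathcal V}{\mathcal R_T}\lesssim\frac1n+\frac1{Td}.$$

To compare with [1], take their family $\mathscr G(\rho,d)$, where $A=\rho U_\star U_\star^\top$, $B=\rho U_\star$ and $U_\star^\top U_\star=I_d$. With $s=\rho^2\sigma_u^2/\sigma_w^2$,
$$\mathcal R_T=\sigma_w^2\,d\Big(n-\frac{ds}{1+s}\Big)\Big(\frac{Tn}{4s}+\frac{Td}2+2\Big).\tag{2.3}$$
Let $T\to\infty$ and $n/d\to\infty$ with $\rho,\sigma_u,\sigma_w$ fixed. The scaled risk of nominal control is then $(1+o(1))\sigma_w^2nd$. The best $T$-unbiased algorithm is therefore worse by the factor
$$(1+o(1))\,\frac{\sigma_w^2}{4\rho^2\sigma_u^2}\,Tn .$$

This explains the three rates in [1]. The value-baseline rate is a lower bound for the whole class. The larger simple-baseline rate reflects avoidable variance. The smaller advantage rate depends on its oracle, since for $d\ll n$ even a $1$-unbiased algorithm cannot reach $nd^2/N$.

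Our next result shows that a standard method is nearly optimal. Assume restricted strong convexity: for some $\lambda>0$,
$$\langle\nabla\tilde J(K),K-K_\star\rangle\ge\lambda\|K-K_\star\|_F^2\quad\text{on }\mathcal K.\tag{2.4}$$
This holds for every instance when $\mathcal K$ is small enough. On the instances of [1] it holds for every $\mathcal K$ [1, Appendix C.1].

**Theorem 2.5.** *Assume (2.4). Run Algorithm 1 with on-policy REINFORCE, $\alpha_i=i^{-2/3}$, $M_i=I$ and $\omega_{N,i}=1/N$. Use baselines quadratic in $x_t$ whose coefficients are bounded, are determined by the earlier rollouts, and converge in probability to those of the value function of $\pi_{K_\star}$. Then $\mathcal R_{\rm pg}:=\lim_N N\,\mathbb E[J(\widehat K_N)-J_\star]$ exists, and*
$$0\le\frac{\mathcal R_{\rm pg}}{\mathcal V}-1\lesssim\frac dn+\frac1{Td}.$$

### 2.3 A Finite-Sample Lower Bound

Our last result needs neither unbiasedness nor a limit. Any guarantee that survives a slight change of the noise variance pays the same price.

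**Theorem 2.6.** *Fix any instance, $T\ge2$, $N\ge1$ and any algorithm, which may know $(A,B)$. Let $\tau=\lfloor T/2\rfloor$. There is a function $y$ of $h_\tau$ with*
$$|y|\le\min\Big\{\frac1T,\ d\sqrt{\frac n{TN}}\Big\}$$
*for which the following holds. Change the conditional law of $w_t$ to $\mathcal N(0,(1+y)\sigma_w^2I)$ for $t\ge\tau$, and let $\tilde J_y(K)$ be the cost of $\pi_K$ in this system. Run on this system, the algorithm satisfies*
$$\mathbb E\Big[\tilde J_y(\widehat K_N)-\inf_K\tilde J_y(K)\Big]\gtrsim\min\Big\{1,\frac{Tn^2d}N\Big\}.$$

## 3 Related Work

For general Markov decision processes, Sun et al. [4] prove an exponential separation by restricting what a model-free algorithm observes. Cheikhi and Russo [5] point out that this restriction loses essentially no information on LQR. They attribute the inefficiency of temporal difference learning to its validity over a larger class of models. Definition 2.2 takes a similar view of policy optimization.

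The closest technical work concerns the estimation of a single policy gradient. Huang and Jiang [6] give a Cramér–Rao bound for on-policy data in finite models. Kallus and Uehara [7] give efficiency bounds for a fixed behavior policy in Markov and non-Markov models. Formally, $\mathcal R_1$ and $\mathcal R_T$ are their on-policy variances transformed by the inverse Hessian, and the gradient estimator in our upper bound is of the type developed in [6–8]. These papers do not bound the control cost of adaptive algorithms or find the dependence on the dimensions for LQR. The passage from gradient variance to optimization risk is familiar from stochastic optimization [9, 10].

Recursions like (2.2) describe variance-minimizing behavior policies for given policy evaluation estimators [11, 12], and behavior policies for gradient estimation are optimized in [13]. In treatment-effect experiments, Armstrong [14] shows that adaptive designs cannot beat the best fixed design. We use the same principle of a least favorable family about which all designs are equally informative, applied along a trajectory.

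For LQR itself, the rate of nominal control and lower bounds within the linear model are studied in [2, 3, 15, 16]. Such lower bounds apply to nominal control too, so they cannot give a separation. The variance of policy gradient estimators is examined in [17–19], and [20] gives recent convergence guarantees. We know of no earlier lower bound of order $Tn^2d/N$ beyond the specific iteration in [1]. Theorem 2.5 agrees with the empirical finding of Tucker et al. [21] that action-dependent baselines gain little over value baselines.

## 4 Proof Sketch

**Lower bounds (Theorem 2.4).** We tilt the law of $x_{t+1}$ by a history-dependent multiple of $x_{t+1}^\top Px_{t+1}$. This moves the optimal gain, and an unbiased algorithm must move with it. Its output is therefore correlated with the score of the tilt, which forces a variance. The recursion (2.2) produces a tilt whose Fisher information telescopes to at most $\mathcal V$ under every input rule.

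**Upper bounds (Theorem 2.4).** We fit a pilot model from $o(N)$ rollouts and take one Newton step, using the model as a control variate. The error of the pilot enters only at second order.

**Policy gradient (Theorems 2.3 and 2.5).** The correlation between the iterate and the score obeys a contracting recursion in which the baseline does not appear. Its limit is the derivative of $K_\varepsilon$. The risk of the averaged iterate follows from the argument of Polyak and Juditsky [9].

**Finite samples (Theorem 2.6).** The first half of each rollout sets the noise level in the second half. The resulting term of the cost is exactly linear in a hidden sign matrix, whose posterior mean we bound by Assouad's method in the adaptive form of [22].

## 5 Conclusion

On LQR, avoiding first-order model bias costs a factor of order $Tn$ in sample complexity, and no choice of baseline or exploration removes it. Restricting the model errors to memory $m$ reduces the factor to $mn$.

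Some questions remain. For $m<T$ we determine the optimal risk only up to a universal constant. Methods that bootstrap are covered only for those $m$ for which they are unbiased. Random search in parameter space optimizes a different smoothing of $J$ and needs a separate analysis.

## A Asymptotic Toolbox

Throughout, $\Delta=K-K_\star$, $\|u\|_W^2=u^\top Wu$, and sums over $t$ run from $0$ to $T-1$. Constants in $O(\cdot)$ may depend on the instance, on $T$ and on the perturbation.

We use three standard facts.

- **Hypercontractivity** [23, Chapter 5]. A polynomial $X$ of degree at most $k$ in a Gaussian vector satisfies $\mathbb E\|X\|^4\le9^k(\mathbb E\|X\|^2)^2$. The vector-valued case follows from the scalar case by Minkowski's inequality. Hölder's inequality then gives $(\mathbb E\|X\|)^2\ge9^{-k}\mathbb E\|X\|^2$.
- **Gaussian Poincaré inequality** [24, Chapter 3]. A locally Lipschitz function $f$ of a standard Gaussian vector satisfies $\operatorname{Var}f\le\mathbb E\|\nabla f\|^2$.
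- **Entropy inequality** [24, Chapter 4]. We have $\mathbb E_{\mathbb Q}X\le\mathrm{KL}(\mathbb Q\|\mathbb P)+\log\mathbb E_{\mathbb P}e^X$.

Define
$$\delta_t=x_{t+1}^\top Px_{t+1}-\mu_t^\top P\mu_t-\sigma_w^2\operatorname{tr}P .$$
On the unperturbed instance, under any inputs, $\delta_t=2w_t^\top P\mu_t+w_t^\top Pw_t-\sigma_w^2\operatorname{tr}P$. It has mean zero and variance $v_t$ given the past.

**Lemma A.1.** *Every trajectory with $x_0=0$ satisfies*
$$\mathsf C=T\sigma_w^2\operatorname{tr}P+\sum_t\|u_t-K_\star x_t\|_W^2+\sum_t\delta_t .\tag{A.1}$$
*Consequently,*
$$J(K)-J_\star=\|\Delta\|_\Gamma^2+O(\|\Delta\|_F^3)\ \text{ on }\mathcal K,\qquad J(K)-J_\star\ge(T-1)\sigma_w^2\operatorname{tr}(\Delta^\top W\Delta).\tag{A.2}$$
*The unique minimizer of $\tilde J$ is $K_\star$, and its Hessian there is $H:X\mapsto2WX\Sigma$.*

*Proof.* The Riccati equation gives
$$x_t^\top Qx_t+u_t^\top Ru_t+\mu_t^\top P\mu_t=x_t^\top Px_t+\|u_t-K_\star x_t\|_W^2 .$$
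Summing over $t$ proves (A.1). Hence $J(K)-J_\star$ and $\tilde J(K)-\tilde J(K_\star)$ both equal $\sum_t\mathbb E\|\Delta x_t\|_W^2$, under the respective policies. The covariance of $x_t$ is a polynomial in $K$ and is at least $\sigma_w^2I$ for $t\ge1$. The remaining claims follow. ∎

Given a perturbation, put
$$\chi_t=2\mu_t^\top Pf_t+\operatorname{tr}(PF_t),\qquad z_t=\frac{w_t^\top f_t}{\sigma_w^2}+\frac{w_t^\top F_tw_t-\sigma_w^2\operatorname{tr}F_t}{2\sigma_w^4}.$$
Then $\mathbb E[z_t\mid h_t]=0$ and $\mathbb E[\delta_tz_t\mid h_t]=\chi_t$. Let $z=\sum_tz_t$, let $z^{(i)}$ be its value in rollout $i$, and let $Z_N=\sum_{i\le N}z^{(i)}$.

**Lemma A.2.** *For small $\varepsilon$, the minimizer $K_\varepsilon$ is unique and smooth, with*
$$\dot K:=\frac{dK_\varepsilon}{d\varepsilon}\Big|_{\varepsilon=0}=\sum_t\mathbb E_\star[\psi_t\chi_t].\tag{A.3}$$
*For any algorithm, the likelihood ratio of $N$ rollouts is differentiable in $L^2$ at $\varepsilon=0$ with derivative $Z_N$, and $\|Z_N\|_{L^p}=O(\sqrt N)$ for every finite $p$. Thus $m$-unbiasedness means that*
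$$\mathbb E[(\widehat K_N-K_\star)Z_N]\to\dot K\tag{A.4}$$
*for every perturbation of memory $m$.*

*Proof.* The likelihood ratio is a product of $NT$ factors, each at most $\exp(O(|\varepsilon|)(1+\|w_t\|^2))$. Their derivatives in $\varepsilon$ obey the same bound times a polynomial in $w_t$. At $\varepsilon=0$ the $w_t$ are independent Gaussians whatever the inputs. Dominated convergence therefore gives differentiability in $L^2$. Burkholder's inequality bounds the martingale $Z_N$.

The same domination applies to the likelihood ratio of one rollout under $(\varepsilon,\pi_K)$ relative to $(0,\pi_{K_0})$, for $K$ near $K_0$, with the whole trajectory in place of $w_t$. So $\tilde J_\varepsilon(K)$ is smooth near $\{0\}\times\mathcal K$. Lemma A.1, compactness and the implicit function theorem give uniqueness, smoothness, and
$$\dot K=-H^{-1}\,\partial_\varepsilon\nabla\tilde J_\varepsilon(K_\star)\big|_{\varepsilon=0}.$$

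Let $c_0=T(\sigma_w^2\operatorname{tr}P+\sigma_u^2\operatorname{tr}W)$. Taking expectations in (A.1),
$$\tilde J_\varepsilon(K)=c_0+\sum_t\mathbb E_{\varepsilon,K}\|\Delta x_t\|_W^2+\sum_t\mathbb E_{\varepsilon,K}\big[\varepsilon\chi_t+\varepsilon^2f_t^\top Pf_t\big].\tag{A.5}$$
The first sum has zero gradient at $K_\star$. The gradient in $K$ of the log density of $h_t$ at $K_\star$ is $S_t$. Hence $\partial_\varepsilon\nabla\tilde J_\varepsilon(K_\star)|_{\varepsilon=0}=\sum_t\mathbb E_\star[S_t\chi_t]$. Since $\psi_t=-H^{-1}S_t$, this proves (A.3). ∎

The next lemma is a Cramér–Rao inequality for adaptive algorithms.

**Lemma A.3.** *Let $\varphi_t\in\mathbb R^{d\times n}$ be a function of $(x_s,u_s)_{t-m<s\le t}$ with $\|\varphi_t\|_\Gamma^2v_t$ bounded. Suppose that $\mathbb E\sum_t\|\varphi_t\|_\Gamma^2v_t\le\mathcal I$ under every input rule. Then every $m$-unbiased algorithm satisfies*
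$$\liminf_{N\to\infty}N\,\mathbb E[J(\widehat K_N)-J_\star]\ge\frac{D^2}{\mathcal I},\qquad D:=\sum_t\mathbb E_\star[\langle\varphi_t,\psi_t\rangle_\Gamma\,v_t].$$

*Proof.* Let $(e_j)$ be an orthonormal basis for $\langle\cdot,\cdot\rangle_\Gamma$, and let $\varphi_t^j$ be the coordinates of $\varphi_t$. For each $j$ take the perturbation
$$f_t=2\sigma_w^2\varphi_t^jP\mu_t,\qquad F_t=2\sigma_w^4\varphi_t^jP .$$
It is bounded, and it has $z_t=\varphi_t^j\delta_t$ and $\chi_t=\varphi^j_tv_t$.

Let $\mathbf Z_N$ be the sum of $\varphi_t\delta_t$ over all steps of all rollouts, and let $\Delta_N=\widehat K_N-K_\star$. Pair (A.4) for the $j$th perturbation with $e_j$ and sum over $j$. This gives $\mathbb E\langle\Delta_N,\mathbf Z_N\rangle_\Gamma\to D$. Orthogonality of martingale increments gives $\mathbb E\|\mathbf Z_N\|_\Gamma^2\le N\mathcal I$.

We may pass to a subsequence along which the scaled risk converges to its limit inferior, and assume that this is finite. Fix $r>0$. By (A.2), the event $\|\Delta_N\|_F>r$ has probability $O(1/N)$. Since $\mathcal K$ is bounded, Hölder's inequality shows that this event contributes $O(N^{-3/4}N^{1/2})$ to the correlation. By Cauchy–Schwarz,
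$$D^2\le\mathcal I\,\liminf_N N\,\mathbb E\big[\|\Delta_N\|_\Gamma^2\,\mathbf 1\{\|\Delta_N\|_F\le r\}\big].$$
Apply the expansion in (A.2) and let $r\to0$. ∎

**Lemma A.4.** *Let $\widehat\Theta$ be the least-squares estimate of $\Theta=(A,B)$ from $N$ rollouts of $\pi_0$. Write $\zeta_t=(x_t,u_t)$ and $G=\sum_t\mathbb E[\zeta_t\zeta_t^\top]$.*

*(i) We have $G\succeq\operatorname{diag}((T-1)\sigma_w^2I,\,T\sigma_u^2I)$. The matrix $\sqrt N(\widehat\Theta-\Theta)$ converges in law to one with independent $\mathcal N(0,\sigma_w^2G^{-1})$ rows. Each of its moments is bounded on an event whose probability is $1-O(N^{-k})$ for every $k$.*

*(ii) All parameters near $\Theta$ are instances, and their Riccati solutions and gains depend smoothly on the parameter. The derivative of the gain at $\Theta$ in a direction $\Theta'$ satisfies $\|K'\|_F\lesssim\|\Theta'\|_F$.*

*Proof.* (i) The bound on $G$ holds because $u_t$ is independent of $x_t$. The error $\widehat\Theta-\Theta$ is the rollout average of $\sum_tw_t\zeta_t^\top$ times the inverse of the rollout average of $\sum_t\zeta_t\zeta_t^\top$. Both averages have i.i.d. terms with all moments finite, and the first is centered with covariance $\sigma_w^2G\otimes I$. Use the central limit theorem and the event that the second average is at least $G/2$.

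(ii) The derivative of the Riccati equation in $P$ is $X\mapsto X-L^\top XL$. This map is invertible, so the implicit function theorem applies. Put $\Xi=A'+B'K_\star$. Differentiating $P=Q+K_\star^\top RK_\star+L^\top PL$ and $RK_\star+B^\top PL=0$ gives
$$P'=L^\top P'L+\Xi^\top PL+L^\top P\Xi,\qquad WK'=-(B^\top P\Xi+B'^\top PL+B^\top P'L).\tag{A.6}$$
The bound follows from $\sum_k\|L^k\|\le\kappa$. ∎

## B Analysis of Policy Optimization Methods

### B.1 Preliminary Calculations

For $t\ge1$, the eigenvalues of $\Sigma_t$ and $\Gamma_t$ are $\asymp1$. Hence
$$\|X\|_\Gamma^2\asymp T\|X\|_F^2,\qquad\|H^{-1}X\|_\Gamma^2\asymp\|X\|_F^2/T,\qquad v_t\gtrsim n,\qquad\mathbb E_\star v_t^2\lesssim n^2 .\tag{B.1}$$

Note that $S_0=0$. For $t\ge1$ put $t_0=\max(t-m+1,1)$. By the Markov property,
$$\psi_t^m=-H^{-1}\Big(\ell_{t_0}(x_{t_0})+\sigma_u^{-2}\sum_{s=t_0}^t(u_s-K_\star x_s)x_s^\top\Big),\tag{B.2}$$
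where $\ell_{t_0}(x_{t_0})=\mathbb E_\star[S_{t_0-1}\mid x_{t_0}]$. This is the gradient in $K$ of the Gaussian log density of $x_{t_0}$. It is a quadratic polynomial whose coefficients are smooth in $(A,B,K)$. We use (B.2) to define $\psi^m_t$ on all histories.

The derivative of $\Sigma_t$ with respect to $K$ in a direction $E$ obeys
$$\Sigma_{t+1}'=L\Sigma_t'L^\top+BE\Sigma_tL^\top+L\Sigma_tE^\top B^\top .$$
Thus $\mathbb E_\star\langle E,\ell_t\rangle^2=\frac12\|\Sigma_t^{-1/2}\Sigma_t'\Sigma_t^{-1/2}\|_F^2\lesssim\|E\|_F^2$, and so $\mathbb E_\star\|\ell_t\|_F^2\lesssim nd$. The terms in (B.2) are orthogonal in $L^2$, and $\mathbb E_\star\|\eta_sx_s^\top\|_F^2\asymp nd$ for $s\ge1$. Therefore
$$\mathbb E_\star\|\psi_t^m\|_\Gamma^2\asymp\min(t,m)\,nd/T .\tag{B.3}$$

### B.2 Proof of Proposition 2.1

By Lemma A.4 and the delta method, $\sqrt N(\widehat K_N-K_\star)$ converges to a centered Gaussian in $\mathbb R^{d\times n}$ whose covariance has norm $\lesssim1/T$. Its moments are bounded, by Lemma A.4(i) and the boundedness of $\mathcal K$. By (A.2) and (B.1), the scaled risk converges to a limit $\lesssim T\cdot nd/T=nd$. ∎

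On $\mathscr G(\rho,d)$, equation (A.6) gives $BK'=-U_\star U_\star^\top(A'+B'K_\star)$. The limit is then
$$(T-1)\sigma_w^4\,d\Big(\operatorname{tr}G_x^{-1}+\frac d{T\sigma_u^2}\Big),$$
where $G_x$ is the state block of $G$. We have $G_x\succeq(T-1)\sigma_w^2I$, with equality on $\operatorname{range}(U_\star)^\perp$. So the limit lies between $\sigma_w^2d(n-d)$ and $\sigma_w^2d(n+d\sigma_w^2/\sigma_u^2)$, as used in Section 2.2.

### B.3 Proof of Theorem 2.3

Fix a perturbation. Put $\Delta_i=K_i-K_\star$ and $r_i=\mathbb E[\Delta_iZ_{i-1}]$. By the martingale property,
$$\mathbb E[(\widehat K_N-K_\star)Z_N]=\sum_{i\le N}\omega_{N,i}r_i .$$
By (A.4), it suffices to show that $r_i\to\dot K$.

Differentiating condition 1 at $\varepsilon=0$ gives $\mathbb E[g_iz^{(i)}\mid\text{past}]=b(K_i)$, where $b(K)=\partial_\varepsilon\nabla\tilde J_\varepsilon(K)|_{\varepsilon=0}$. The function $b$ is continuous and $b(K_\star)=-H\dot K$. Write $\Delta_{i+1}=\Delta_i-\alpha_iM_ig_i+p_i$, where $p_i$ is the correction from the projection. Then
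$$r_{i+1}=r_i-\alpha_i\mathbb E[M_i\nabla\tilde J(K_i)Z_{i-1}]-\alpha_i\mathbb E[M_ib(K_i)]+\mathbb E[p_iZ_i].$$
Choose $q>1$ with $\gamma/q>1/2$. We treat the three expectations in turn.

First, $M_i\nabla\tilde J(K_i)-MH\Delta_i$ is bounded and is $O(\|\Delta_i\|_F^2+\|M_i-M\|^2)$. Its $L^q$ norm is thus $O(i^{-\gamma/q})$. By Hölder's inequality the first expectation is $MHr_i+O(i^{1/2-\gamma/q})$.

The second expectation tends to $-MH\dot K$ by bounded convergence.

For the third, $\|p_i\|_F\le\alpha_i\|M_ig_i\|_F$. Also $p_i=0$ unless $\|\Delta_i\|_F$ or $\alpha_i\|M_ig_i\|_F$ exceeds a fixed positive number. By Markov's inequality this has probability $O(i^{-\gamma})$. Hölder's inequality gives $\mathbb E[p_iZ_i]=O(\alpha_ii^{1/2-\gamma/q})$.

Altogether,
$$r_{i+1}-\dot K=(I-\alpha_iMH)(r_i-\dot K)+o(\alpha_i).$$
The map $MH$ is self-adjoint and positive definite for the inner product $\langle\cdot,H\cdot\rangle$. Since $\alpha_i\to0$ and $\sum_i\alpha_i=\infty$, we conclude that $r_i\to\dot K$. ∎

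### B.4 Proof of Theorem 2.4

#### B.4.1 Lower bounds

Let $\Pi_{-1}=1$ and $\Pi_t=\prod_{s\le t}U_s/Y_s$, where a factor with $Y_s=0$ is read as $0$. By (2.2),
$$\Pi_t^2a_t+\mathbb E[\Pi_t^2U_{t+1}^2\mid h_t]=\Pi_t^2Y_t^2\le\Pi_{t-1}^2U_t^2 .$$
This holds for every value of $u_t$. Telescoping gives
$$\mathbb E\sum_t\Pi_t^2a_t\le\mathcal V\quad\text{under every input rule.}\tag{B.4}$$
Similarly,
$$\Pi_ta_t+\mathbb E[\Pi_tU_{t+1}^2\mid h_t]=\Pi_{t-1}U_tY_t .$$
Under $\pi_{K_\star}$, the mean of the right side given $(h_{t-1},x_t)$ is $\Pi_{t-1}U_t^2$. Telescoping again,
$$\mathbb E_\star\sum_t\Pi_ta_t=\mathcal V .\tag{B.5}$$

Apply Lemma A.3 with $\varphi_t=\Pi_t\psi_t\mathbf 1\{\Pi_t^2a_t\le\Lambda\}$. By (B.4) we may take $\mathcal I=\mathcal V$. By (B.5) and monotone convergence, $D\to\mathcal V$ as $\Lambda\to\infty$. This proves the lower bound in (a).

For (b), put $l_t=\mathbb E_\star\sqrt{a_t^m}$. Take $\varphi_t=l_t\psi_t^m/\sqrt{a_t^m}$, with $\varphi_t=0$ where $a_t^m=0$. Then $\|\varphi_t\|_\Gamma^2v_t\le l_t^2$ on every history, so we may take $\mathcal I=\mathcal L_m$. Conditioning on the last $m$ state-input pairs gives $D=\mathcal L_m$. Lemma A.3 yields the bound $\mathcal L_m$.

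Finally, $\sqrt{a_t^m}$ is the norm of
$$\psi_t^m\otimes\big(\sqrt2\sigma_w^2\|P\|_F,\ 2\sigma_wP\mu_t\big),$$
which is a Gaussian polynomial of degree at most three. Hypercontractivity gives $\mathcal L_m\ge3^{-6}\mathcal R_m$.

#### B.4.2 Upper bounds

The following algorithm knows $Q,R,\sigma_w,\sigma_u$ and observes the costs. It serves to show that the bounds are attained, and we make no claim about its running time.

> **Algorithm 2 (one Newton step).**
>
> 1. Fit $\widehat\Theta$ from $\lceil N^{4/5}\rceil$ rollouts of $\pi_0$. If it is not an instance, return a fixed point of $\mathcal K$. Otherwise let $K^\circ$ be its Riccati gain, and let hats denote quantities computed for the instance $\widehat\Theta$.
> 2. Run the remaining rollouts. For part (a), draw $u_t$ from the density $\pi_{K^\circ}\cdot\widehat Y_t/\widehat U_t$ and set $\widehat\varphi_t=\widehat\Pi_t\widehat\psi_t$. For part (b), play $\pi_{K^\circ}$ and set $\widehat\varphi_t=\widehat\psi_t^m$.
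> 3. In each of these rollouts compute $g=\sum_t\widehat\varphi_t\widehat\delta_t$. In $\widehat\delta_{T-1}$, use the observed terminal cost in place of $x_T^\top\widehat Px_T$.
> 4. Return $\mathsf{Proj}_{\mathcal K}(K^\circ+\bar g)$, where $\bar g$ is the average of the $g$'s.

Condition on $\widehat\Theta$ and let $e=\|\widehat\Theta-\Theta\|_F$. We claim that as $e\to0$,
$$\mathbb Eg=K_\star-K^\circ+O(e^2),\qquad\mathbb E\|g\|_F^k=O(1)\ \text{ for all }k,\tag{B.6}$$
$$\mathbb E\|g\|_\Gamma^2\to\mathcal V\ \text{ in (a)},\qquad \mathbb E\|g\|_\Gamma^2\to\mathcal R_m\ \text{ in (b)},\qquad\mathbb E[gz]\to\dot K .\tag{B.7}$$
The last limit is for perturbations of memory $T$ in (a) and memory $m$ in (b). Write $\mathbb E^\circ$ for expectation in the true system under $\pi_{K^\circ}$.

*Regularity of the weights.* By backward induction and dominated convergence, $U_t$ and $Y_t$ are continuous in the instance and are bounded by polynomials in the history, locally uniformly in the instance.

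For $t\le T-1$, symmetry of $\eta_t$ and the triangle inequality give
$$U_t\ge c\,\mathbb E_{\eta_t}\|S_{t-1}+\sigma_u^{-2}\eta_tx_t^\top\|_F\ge c'\|x_t\| ,$$
with locally uniform constants $c,c'>0$. So $Y_t$ is bounded away from zero for $t\le T-2$. Also $U_{T-1}$ and $Y_{T-1}$ are positive almost surely. Since
$$\Pi_t\|\psi_t\|_\Gamma\le\Pi_{t-1}U_t/\sqrt{v_t},$$
the weights $\widehat\varphi_t$ in (a) are polynomially bounded, uniformly for small $e$. The same holds in (b) by (B.2).

In (a), the law of $(h_t,x_{t+1})$ has density $1/\widehat\Pi_t$ relative to its law under $\pi_{K^\circ}$. Hence for nonnegative $X=X(h_t,x_{t+1})$ and $k\ge1$,
$$\mathbb E\big[\|\widehat\varphi_t\|_F^kX\big]=\mathbb E^\circ\big[\|\widehat\varphi_t\|_F^{k-1}\|\widehat\psi_t\|_FX\big].$$
This gives the moment bound in (B.6), which is immediate in (b). Moreover, $\widehat\delta_t-\delta_t$ is a quadratic polynomial with coefficients $O(e)$. So in both cases
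$$g=\sum_t\widehat\varphi_t\delta_t+O_{L^2}(e).\tag{B.8}$$

*The mean.* Apply the algebraic identity (A.1) to the instance $\widehat\Theta$, and add $x_T^\top(P-\widehat P)x_T$ to both sides. The true cost satisfies
$$\mathsf C=T\sigma_w^2\operatorname{tr}\widehat P+\sum_t\|u_t-K^\circ x_t\|_{\widehat W}^2+\sum_t\widehat\delta_t .$$
Take expectations under $\pi_K$ in the true system and differentiate at $K^\circ$. This gives $\nabla\tilde J(K^\circ)=\sum_t\mathbb E^\circ[\widehat S_t\widehat\delta_t]$. In (a), therefore,
$$\mathbb Eg=\sum_t\mathbb E^\circ[\widehat\psi_t\widehat\delta_t]=-\widehat H^{-1}\nabla\tilde J(K^\circ)=K_\star-K^\circ+O(e^2).$$

In (b), $\mathbb E^\circ[\widehat\delta_t\mid h_t]$ is a function of $(x_t,u_t)$ of size $O_{L^2}(e)$. By the smoothness of the coefficients in (B.2), $\widehat\psi_t^m$ is within $O_{L^2}(e)$ of the true conditional mean of $\widehat\psi_t$ given the last $m$ pairs. Replacing $\widehat\psi_t$ by $\widehat\psi_t^m$ thus changes the mean by $O(e^2)$. This proves (B.6).

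*Second moments.* In (a), (B.8) and orthogonality of martingale increments give
$$\mathbb E\|g\|_\Gamma^2=\sum_t\mathbb E^\circ\big[\widehat\Pi_t\|\widehat\psi_t\|_\Gamma^2v_t\big]+O(e),\qquad\mathbb E[gz]=\sum_t\mathbb E^\circ[\widehat\psi_t\chi_t]+O(e).$$
The integrands are polynomially bounded and converge almost everywhere, and the Gaussian densities converge with a common Gaussian bound. By (B.5) and (A.3), the limits are $\mathcal V$ and $\dot K$.

In (b), the same argument gives the limits $\mathcal R_m$ and $\sum_t\mathbb E_\star[\psi_t^m\chi_t]$. The latter equals $\dot K$ because $\chi_t$ depends only on the last $m$ pairs. This proves (B.7).

*Putting it together.* By Lemma A.4, $e\le N^{-1/3}$ except with probability $O(N^{-k})$, for every $k$. On this event, (B.6) gives
$$K^\circ+\bar g-K_\star=\big(\bar g-\mathbb E[g\mid\widehat\Theta]\big)+O(N^{-2/3}).$$
The first term is an average of $(1-o(1))N$ centered, conditionally i.i.d. terms with bounded moments. So the projection is active with probability $O(N^{-k})$. Both exceptional events are negligible because $\mathcal K$ is bounded.

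By (A.2) and (B.7), the scaled risk converges to $\mathcal V$ in (a) and to $\mathcal R_m$ in (b). Also,
$$\mathbb E[(\widehat K_N-K_\star)Z_N]=\dot K+o(1)+O(N^{-2/3}N^{1/2}),$$
which is (A.4). Parts (a) and (b) are proved. Together they imply $\mathcal L_T\le\mathcal V\le\mathcal R_T$.

#### B.4.3 Evaluating the constants

By (B.1), Cauchy–Schwarz and hypercontractivity, $\mathbb E_\star a_t^m\asymp n\,\mathbb E_\star\|\psi_t^m\|_\Gamma^2$. Summing (B.3) gives $\mathcal R_m\asymp mn^2d$. Since $3^{-6}\mathcal R_T\le\mathcal V\le\mathcal R_T$, also $\mathcal V\asymp Tn^2d$.

For the last claim of (c), note that
$$\mathcal R_T-\mathcal V\le\mathcal R_T-\mathcal L_T=\sum_t\operatorname{Var}_\star\sqrt{a_t}.$$
View $\sqrt{a_t}=\|\psi_t\|_\Gamma\sqrt{v_t}$ as a function of the standardized noises $(\eta_s/\sigma_u,w_s/\sigma_w)_s$. Since $\sum_k\|L^k\|\le\kappa$, the linear map from these noises to the state sequence has norm $\lesssim1$. In particular, $\sqrt{v_t}$ has Lipschitz constant $\lesssim1$.

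Write $S_t=\sigma_u^{-2}\mathsf E\mathsf X^\top$, where $\mathsf E$ and $\mathsf X$ have columns $\eta_s$ and $x_s$ for $s\le t$. By (B.1), the gradient of $\|\psi_t\|_\Gamma$ has norm $\lesssim T^{-1/2}(\|\mathsf E\|+\|\mathsf X\|)$. For either matrix, every bilinear form in unit vectors is a centered Gaussian with variance $\lesssim1$. A net argument therefore gives $\mathbb E(\|\mathsf E\|+\|\mathsf X\|)^4\lesssim(T+n)^2$. By the Poincaré inequality,
$$\operatorname{Var}_\star\sqrt{a_t}\lesssim\frac{n(T+n)}T+nd .$$
The sum over $t$ is $\lesssim n^2+Tnd$. Dividing by $\mathcal R_T\asymp Tn^2d$ completes the proof. ∎

To obtain (2.3), note that on $\mathscr G(\rho,d)$ we have $\Sigma_t=\Sigma_1=\sigma_w^2(I+sU_\star U_\star^\top)$ for $t\ge1$, and
$$\|\psi_t\|_\Gamma^2=\frac{\sigma_w^2\|S_t\Sigma_1^{-1}\|_F^2}{4\rho^2(T-1)},\qquad v_t=2n\sigma_w^4+4\sigma_w^2\rho^2\|\eta_t\|^2 .$$
Using $\mathbb E\|\eta_t\|^4=\sigma_u^4d(d+2)$, we find for $t\ge1$
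$$\mathbb E_\star\big[\|S_t\Sigma_1^{-1}\|_F^2v_t\big]=\sigma_u^{-2}\sigma_w^4\,d\operatorname{tr}(\Sigma_1^{-1})\,\big(t(2n+4sd)+8s\big).$$
Summing over $t$ gives (2.3).

### B.5 Proof of Theorem 2.5

The projection is nonexpansive and the $g_i$ have bounded conditional moments. A Taylor expansion of $\|\cdot\|_F^{2k}$ and (2.4) give
$$\mathbb E\|\Delta_{i+1}\|_F^{2k}\le(1-2k\lambda\alpha_i)\mathbb E\|\Delta_i\|_F^{2k}+O\big(\alpha_i^2\,\mathbb E\|\Delta_i\|_F^{2k-2}+\alpha_i^{2k}\big).$$
Since $\alpha_i/\alpha_{i+1}=1+o(\alpha_i)$, induction on $k$ yields $\mathbb E\|\Delta_i\|_F^{2k}=O(\alpha_i^k)$. So Theorem 2.3 applies with $\gamma=2/3$, and Theorem 2.4(a) bounds the scaled risk below by $\mathcal V$. It also follows that the projection at step $i$ is active with probability $O(i^{-k})$ for every $k$.

Put $\xi_i=g_i-\nabla\tilde J(K_i)$. Then
$$H\Delta_i=-\xi_i+\frac{\Delta_i-\Delta_{i+1}}{\alpha_i}+O_{L^4}(\alpha_i).$$
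After summation by parts, the last two terms contribute $O_{L^4}(N^{1/3})$ to the sum over $i\le N$. Hence
$$\sqrt N(\widehat K_N-K_\star)=-N^{-1/2}\sum_{i\le N}H^{-1}\xi_i+o_{L^4}(1).$$
The $\xi_i$ are martingale differences. Their conditional covariance is a continuous function of $K_i$ and the baseline coefficients. By (A.2), the limit $\mathcal R_{\rm pg}$ exists and equals $\mathbb E_\star\|H^{-1}g_\star\|_\Gamma^2$, where $g_\star$ is the REINFORCE estimate at $K_\star$ with the exact value baseline.

Let $\nu_t=\|\eta_t\|_W^2-\sigma_u^2\operatorname{tr}W$. As in (A.1), the cost from time $t$ onward minus the value function is $\sum_{s\ge t}(\delta_s+\nu_s)$. Therefore $g_\star=\sum_tS_t(\delta_t+\nu_t)$. These terms are martingale differences, because $\nu_t$ is centered and even in $\eta_t$. It follows that
$$\mathcal R_{\rm pg}=\mathcal R_T+\sum_t\mathbb E_\star\big[\|\psi_t\|_\Gamma^2\nu_t^2\big].$$
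We have $\mathbb E\nu_t^2=2\sigma_u^4\|W\|_F^2\lesssim d$. By Cauchy–Schwarz, hypercontractivity and (B.3), the last sum is $\lesssim Tnd^2$. Theorem 2.4(c) finishes the proof. ∎

### B.6 Proof of Theorem 2.6

In this proof, $c$ and $C$ denote positive constants that depend only on $\kappa$.

**A bounded statistic.** Put $X=S_\tau/\sqrt\tau$. For $\|E\|_F=1$, let
$$X_E=\langle E,X\rangle,\qquad V_E=\frac1{\tau\sigma_u^2}\sum_{t\le\tau}\|Ex_t\|^2 .$$
The likelihood ratio of $h_\tau$ under the gain $K_\star+\lambda E/\sqrt\tau$, relative to $K_\star$, is
$$\exp(\lambda X_E-\lambda^2V_E/2).\tag{B.9}$$
We have $\mathbb E_\star X_E=0$ and $\mathbb E_\star X_E^2=\mathbb E_\star V_E\asymp1$.

The variable $V_E$ is a nonnegative combination of $\chi_1^2$ variables, so Jensen's inequality gives $\mathbb E_\star e^{cV_E}\le2$. Since (B.9) has mean one, Cauchy–Schwarz gives $\mathbb E_\star e^{\lambda X_E}\le(\mathbb E_\star e^{2\lambda^2V_E})^{1/2}$. Hence $\mathbb E_\star e^{c|X_E|}\le C$. By Taylor's theorem, for $|\lambda|\le c$ the ratio (B.9) is within $C\lambda^2$ of $1+\lambda X_E$ in $L^2$.

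Let $\Lambda^2=C_0nd$ and define
$$\Phi=X\mathbf 1\{\|X\|_F\le\Lambda\}-\mathbb E_\star\big[X\mathbf 1\{\|X\|_F\le\Lambda\}\big].$$
Then $\|\Phi\|_F\le2\Lambda$ on every history. Under $\pi_{K_\star}$, Markov's inequality gives $\mathbb P(\|X\|_F>\Lambda)\lesssim1/C_0$. By Cauchy–Schwarz we can fix $C_0\lesssim1$ such that, for every $E$,
$$\mathbb E_\star[\langle E,\Phi\rangle X_E]=\mathbb E_\star\big[X_E^2\mathbf 1\{\|X\|_F\le\Lambda\}\big]\ge c .$$
Let $\bar\Phi(K)$ be the mean of $\Phi$ under $\pi_K$. The expansion of (B.9) now gives, for all sufficiently small $\lambda\ge0$,
$$\big\langle E,\bar\Phi(K_\star-\lambda E/\sqrt\tau)\big\rangle\le-c\lambda .\tag{B.10}$$

Let $\mathsf k(K)=\sum_{t\le\tau}\mathbb E_K\|\Delta x_t\|^2/(2\sigma_u^2)$. This is the KL divergence of the law of $h_\tau$ under $\pi_K$ from its law under $\pi_{K_\star}$. Under $\pi_{K_\star}$, the variable $\langle E,\Phi\rangle$ is centered and has a bounded exponential moment. So $\log\mathbb E_\star e^{\lambda\langle E,\Phi\rangle}\le C\lambda^2$ for $|\lambda|\le c$. The entropy inequality with $\lambda=\min(\sqrt{\mathsf k},c)$ gives
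$$\|\bar\Phi(K)\|_F\lesssim\sqrt{\mathsf k(K)}+\mathsf k(K)\quad\text{for every }K.\tag{B.11}$$

**The family of systems.** Let $\gamma^2=c_1\min\{1,Tn^2d/N\}$, where $c_1$ is a small constant, and put $\vartheta=\gamma/(Tn)$. Draw $\theta$ uniformly from $\{\pm\vartheta/\sqrt{nd}\}^{d\times n}$ and set $y=\langle\theta,\Phi\rangle$. Then
$$|y|\le2\vartheta\Lambda\lesssim\frac\gamma T\sqrt{\frac dn}.$$
For small $c_1$ this is within the bound in the theorem. In particular $|y|\le1/2$.

The law of $h_\tau$ under $\pi_K$ does not depend on $\theta$. By (A.5),
$$\tilde J_y(K)-c_0=q_\theta(K)+\beta\langle\theta,\bar\Phi(K)\rangle,\tag{B.12}$$
where
$$q_\theta(K)=\sum_t\mathbb E_{\theta,K}\|\Delta x_t\|_W^2\ge c\,\mathsf k(K),\qquad\beta=(T-\tau)\sigma_w^2\operatorname{tr}P\asymp Tn .$$

**The best gain.** Take $K=K_\star-\lambda\theta/(\vartheta\sqrt\tau)$ with $\lambda$ small enough that $\kappa\|B\Delta\|\le1/2$. Expanding the powers of $L+B\Delta$ gives $\sum_k\|(L+B\Delta)^k\|\le2\kappa$. The noises are martingale differences with conditional covariance at most $\frac32\sigma_w^2I$. Hence $\mathbb E[x_tx_t^\top]\preceq CI$ and $q_\theta(K)\le C\lambda^2$.

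By (B.10), the right side of (B.12) is at most $C\lambda^2-c\gamma\lambda$. Taking $\lambda$ to be a small multiple of $\gamma$ gives
$$\inf_K\tilde J_y(K)-c_0\le-c_2\gamma^2,\tag{B.13}$$
with $c_2>0$ independent of $c_1$.

**The returned gain.** Let $\bar\theta$ be the posterior mean of $\theta$ given the data and the algorithm's randomness. Note that $\beta\|\bar\theta\|_F\lesssim\gamma$. Write $\mathsf k=\mathsf k(\widehat K_N)$. For small $c_1$, (B.11) and (B.12) give
$$\mathbb E[\tilde J_y(\widehat K_N)-c_0\mid\text{data}]\ge c\,\mathsf k-C\beta\|\bar\theta\|_F(\sqrt{\mathsf k}+\mathsf k)\ge-C'\beta^2\|\bar\theta\|_F^2 .\tag{B.14}$$

It remains to bound $\bar\theta$. For an entry $j$, let $p_\pm$ be the densities of the data given the sign of $\theta_j$. Let $\theta^{(j)}$ be $\theta$ with that sign flipped. Then
$$\frac{nd}{\vartheta^2}\,\mathbb E\bar\theta_j^2=\frac12\int\frac{(p_+-p_-)^2}{p_++p_-}\le\int(\sqrt{p_+}-\sqrt{p_-})^2\le\mathbb E_\theta\,\mathrm{KL}(\mathbb P_\theta\|\mathbb P_{\theta^{(j)}}).$$
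The last step bounds the squared Hellinger distance by the average of the two KL divergences and uses their joint convexity.

For $|y|,|y'|\le1/2$, the divergence between $\mathcal N(\mu,(1+y)\sigma_w^2I)$ and $\mathcal N(\mu,(1+y')\sigma_w^2I)$ is at most $Cn(y-y')^2$. Flipping entry $j$ changes $y$ by $2\vartheta|\Phi_j|/\sqrt{nd}$. Also $\sum_j\Phi_j^2\le4\Lambda^2$ whatever the inputs. By the chain rule,
$$\sum_j\mathrm{KL}(\mathbb P_\theta\|\mathbb P_{\theta^{(j)}})\lesssim NTn\vartheta^2 .$$
Therefore
$$\beta^2\,\mathbb E\|\bar\theta\|_F^2\lesssim T^2n^2\cdot\frac{NT\vartheta^4}d=\frac{N\gamma^4}{Tn^2d}\le c_1\gamma^2 .$$

**Putting it together.** By (B.13) and (B.14), the excess cost averaged over $\theta$ is at least $(c_2-Cc_1)\gamma^2$. For small $c_1$ this is at least $c_2\gamma^2/2$. Some $\theta$ has excess cost at least the average, which proves the theorem. ∎
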